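\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Llos}{L_{\mathbf{los}}}
\newcommand{\Lhyp}{L_{\mathbf{hyp}}}
\allowdisplaybreaks

\begin{document}
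\title{Optimal Regret for Learning-Augmented Online Regression\\ by Chaining over Prediction Accuracies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coarse forecasts of a data stream stay valid for longer than precise ones. We show how an online regression algorithm can profit from all accuracies at once. Suppose that the function class is $1$-Lipschitz and has fat-shattering dimension at most $d(\beta)$ at scale $\beta$, and that a forecast of the future examples with accuracy $\beta$ must be revised at most $m(\beta)$ times. For all nonincreasing $d\ge2$ and $m\ge0$, we prove that the optimal worst-case regret under the $\ell_1$-loss is
\[
\sqrt T\int_0^1\sqrt{\min\{T,(1+m(\beta))\,d(\beta)\}}\,\mathrm{d}\beta
\]
up to universal constants. Our learner does not need to know $m$. This improves the guarantee of Raman, Xie and Zhou, which uses the best single accuracy, by a polynomial factor. For instance, when $d(\beta)=O(1/\beta)$ and $m(\beta)=T^p/\beta^q$, their regret exponent $1-\frac{1-p}{q+2}$ drops to the optimal value $1-\frac{1-p}{\max\{2,q+1\}}$. For polynomial $d$ and $m$ we also determine the optimal rates under the square loss.
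\end{abstract}

\section{Introduction}

In online regression, a learner and an adversary interact for $T$ rounds. In round $t$ the learner sees an example $x_t\in\calX$, announces $\widehat y_t\in[0,1]$, receives the label $y_t$, and pays $\ell(\widehat y_t,y_t)$. Its regret is the amount by which its total loss exceeds that of the best function in a class $\calF\subseteq[0,1]^\calX$. Against an unrestricted adversary, the regret is governed by the sequential fat-shattering dimension \citep{RST15}, which is infinite already for thresholds on an interval.

\citet{RXZ25} showed that information about future examples removes this obstacle. In the \emph{transductive} setting, where $x_1,\dots,x_T$ are known at the start, the ordinary fat-shattering dimension takes the place of the sequential one. In the more general setting of \emph{online regression with predictions}, a Predictor forecasts the remaining examples, and replaces its forecast whenever it misses by $\eps$ or more. Suppose that this happens $M(\eps)$ times, that the class and the loss are $1$-Lipschitz, and that $R^{\mathbf{tr}}(n)$ is a concave bound on the transductive regret over $n$ rounds. Their Theorems~4.1 and~4.12 then give regret of order
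\begin{equation}\label{eq:old}
\inf_{\eps>0}\left\{(M(\eps)+1)\,R^{\mathbf{tr}}\!\left(\frac{T}{M(\eps)+1}+1\right)+\eps T\right\}+\tilde O(\sqrt T).
\end{equation}
This bound commits to one accuracy $\eps$. Everything coarser than $\eps$ is relearned after each miss, and everything finer is given up. The next example shows why this is wasteful.

\begin{example}
A utility predicts hourly demand from weather readings. A forecast that is good to five degrees may last a week, while one that is good to half a degree lasts a few hours. When the precise forecast fails, only a small correction to the predicted demand is in doubt. The part that rests on the weekly forecast need not be learned again.
\end{example}

This leads to the question that we answer in this paper:
\begin{center}
\emph{What is the optimal regret, given how often the predictions fail at each accuracy?}
\end{center}

\subsection{Our Results}

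Our main result is a formula for the optimal regret. It requires no growth or regularity condition beyond monotonicity, and it loses no logarithmic factor.

\begin{theorem}[Informal statement of Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{thm:informal}
Let $d\ge2$ and $m\ge0$ be nonincreasing functions. If $\calF$ is $1$-Lipschitz, $\fat_\beta(\calF)\le d(\beta)$ and $M(\beta)\le m(\beta)$ for all $\beta$, then a learner that does not know $m$ has regret
\[
O\left(\sqrt T\int_0^1\sqrt{\min\{T,(1+m(\beta))\,d(\beta)\}}\,\mathrm{d}\beta\right)
\]
under any convex $1$-Lipschitz loss. For every $d$, $m$ and $T$, there are a class and a Predictor satisfying these conditions for which every learner has regret of this order under the $\ell_1$-loss.
\end{theorem}

Thus mistakes at accuracy $\beta$ are charged only against the complexity of the class at scale $\beta$. For the polynomial mistake bounds studied by \citet{RXZ25}, this changes the exponent of the regret.

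\begin{corollary}[Informal statement of Corollary~\ref{cor:poly} and Theorem~\ref{thm:square}]
Let $\fat_\beta(\calF)=O(\beta^{-r})$ and $M(\eps)=O(T^p/\eps^q)$, with $p<1$ and $q+r>0$. The regret is $T^{1-(1-p)/\chi}$, up to a logarithm when $q+r=2$, with $\chi$ given by the last two rows below. The first row ignores logarithms.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Bound & Loss & $\chi$\\ \hline
\eqref{eq:old}, \citet{RXZ25} & convex and Lipschitz & $q+\max\{2,r\}$\\
This paper (optimal for the $\ell_1$-loss) & convex and Lipschitz & $\max\{2,\,q+r\}$\\
This paper (optimal) & square & $\max\{1+\frac{q+r}2,\,q+r\}$\\ \hline
\end{tabular}
\end{center}
\end{corollary}

The second row is polynomially better than the first whenever $q>0$ and $r<2$. For example, for a class with bounded fat-shattering dimension and examples of bounded path length, the regret falls from $T^{2/3}$ to $\sqrt T$, and no external Predictor is needed (Corollary~\ref{cor:variation}).

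Our lower bounds hold for the worst class with the given fat-shattering dimensions; an individual class may be easier. We make no claim about running time.

\subsection{Related Work}

\paragraph{Online learning with predictions.}
The model is due to \citet{RT24}, who studied classification. \citet{RXZ25} extended it to regression and to approximate predictions, and theirs is the closest work to ours. Their lower bound concerns the transductive setting only. We borrow from both papers the device of restarting at the Predictor's mistakes and on an equally spaced grid of times. \citet{LS26} obtain sharp bounds for classification with a different kind of advice, a random preview of the stream.

\paragraph{Algorithmic chaining.}
Learners that add up corrections over scales go back to \citet{CL99}. \citet{GG15} combined them with exponential weights at the top scale to get fast rates for the square loss, and we follow their scheme in Theorem~\ref{thm:square}. The algorithm of \citet{LS26} is also of this kind. The new feature here is that each link of the chain follows its own forecast and has its own restart times.

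\paragraph{Entropy and the fat-shattering dimension.}
Our basic covering lemma uses the counting argument of \citet{ABCH97} together with random selection of coordinates, as in \citet{BKP97} and \citet{MV03}. \citet{RV06} removed the logarithm from the entropy integral by iterating over scales, and \citet{BDR21} did so for sequential complexities, by allowing large errors on geometrically few rounds. We use the same principle. Their bounds cannot simply be inserted into our problem: the entropy at a fine scale includes contributions from all coarser scales, and these would be paid again at each failure of the fine forecast. Covers by online experts originate with \citet{BPS09}, and \citet{ST26} give sharp bounds for them. Those bounds involve the sequential dimension, which may be infinite here.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\clip_b$ for the projection of $\R$ onto $[-b,b]$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ on $\R^T$ are not normalized. Implicit constants are universal unless we say otherwise.

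\subsection{Online Regression}

Let $(\calX,\dist)$ be a pseudometric space and $\calF\subseteq[0,1]^\calX$ a nonempty class of $\Lhyp$-Lipschitz functions. Every class is $1$-Lipschitz for $\dist(x,x')=\sup_{f\in\calF}|f(x)-f(x')|$, and also for the zero-one metric. Labels lie in $[0,1]$, and $\ell(\cdot,y)$ is convex and $\Llos$-Lipschitz on $[0,1]$. The regret of a learner $\calA$ on a stream $(x_t,y_t)_{t\le T}$ is
\[
\Reg_\calA=\sum_{t=1}^T\ell(\widehat y_t,y_t)-\inf_{f\in\calF}\sum_{t=1}^T\ell(f(x_t),y_t).
\]
The stream is fixed in advance. Expectations are over the randomness of the learner and the Predictors.

\begin{definition}[Fat-shattering dimension]
A finite set $S\subseteq\calX$ is $\beta$-shattered by $\calF$ with witness $w\in\R^S$ if for every $\sigma\in\{\pm1\}^S$ some $f\in\calF$ has $\sigma_x(f(x)-w_x)\ge\beta/2$ for all $x\in S$. The supremum of the sizes of such sets is $\fat_\beta(\calF)$.
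\end{definition}

We view subsets of $\R^n$ as function classes on $[n]$. Duplicating a point does not increase $\fat_\beta$. Indeed, if two copies of a point were shattered with witnesses $w,w'$, the two mixed sign patterns would give both $w<w'$ and $w'<w$.

\subsection{Online Regression with Predictions}

\begin{definition}[$\eps$-Predictor]
After seeing $x_{1:t}$, an $\eps$-Predictor $\calP_\eps$ reports a forecast $z^t\in\calX^T$ with $\dist(z^t_t,x_t)\le\eps$. It \emph{revises} in round $t\ge2$ if $z^t\ne z^{t-1}$. Its expected number of revisions on $x_{1:T}$ is denoted $M(\eps)$.
\end{definition}

The learner sees $z^t$ before choosing $\widehat y_t$. The consistent and lazy Predictors of \citet{RXZ25} are $\eps$-Predictors that revise only after a mistake. Hence $M(\eps)$ is at most their mistake count $M_\calP(\eps,x_{1:T})$ under the $\eps$-ball metric.

The learner has an $\eps$-Predictor for each $\eps$, as is needed to take the infimum in~\eqref{eq:old}. Any one forecasting algorithm $\calP$ supplies such a family. Its \emph{$\eps$-lazy version} queries $\calP$ in round $1$, and again in each round $t$ where the stored forecast of $x_t$ is off by at least $\eps$. At each query it stores the answer, with the first $t$ entries overwritten by $x_{1:t}$. The case of a single $\eps$-Predictor is covered as well: use it for all larger radii, and for smaller radii use a Predictor that just repeats $x_t$.

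\begin{definition}[Profile]
A profile is a pair of nonincreasing functions $d:(0,1]\to[1,\infty]$ and $m:(0,1]\to[0,\infty]$. A class, a family of Predictors and a stream \emph{obey} $(d,m)$ if $\fat_\beta(\calF)\le d(\beta)$ and $M(\beta/\Lhyp)\le m(\beta)$ for all $\beta\in(0,1]$. We set
\[
h(\beta)=\sqrt{\min\{T,(1+m(\beta))\,d(\beta)\}},\qquad
\Psi_T(\gamma)=\sqrt T\int_0^\gamma h(\beta)\,\mathrm{d}\beta,\qquad \Psi_T=\Psi_T(1).
\]
\end{definition}

The function $h$ is nonincreasing and $1\le h\le\sqrt T$. By rescaling the metric, we assume $\Lhyp=1$ in all proofs of Section~\ref{sec:main}.

\section{Minimax Regret of Online Regression with Predictions}\label{sec:main}

The main result of this section is the following bound. We match it from below in Section~\ref{sec:lower}.

\begin{theorem}[Upper bound]\label{thm:upper}
There is a universal constant $C$ with the following property. Given $\calF$, $\ell$, $T$, the Predictors, and an arbitrary online learner $\calA'$, there is a learner $\calA$ such that for every stream and every profile $(d,m)$ that is obeyed,
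\[
\E\,\Reg_\calA\le\min\Big\{\underbrace{C\Llos\Psi_T}_{(a)},\ \underbrace{\E\,\Reg_{\calA'}+3\Llos\sqrt T}_{(b)}\Big\}.
\]
\end{theorem}

Bound $(b)$ gives robustness, since $\calA'$ may be the minimax learner without predictions, or the learner of \citet{RXZ25}. Bound $(a)$ contains the single-accuracy guarantees. If only one $\eps$-Predictor is available, with $M$ expected revisions and $\eps\Lhyp\le1$, then
\[
\Psi_T\le\inf_{\eps\Lhyp\le\alpha\le1}\left\{\alpha T+\sqrt{(M+1)T}\int_\alpha^1\sqrt{d(\beta)}\,\mathrm{d}\beta\right\}.
\]
This is the combination of their Theorems~3.3 and~4.1, without the logarithms. The zero-one metric is the case $\eps=0$. The transductive setting is the case $\eps=M=0$, where the removal of logarithms is due to \citet{RV06}.

\paragraph{Overview of the algorithm.}
For each $j$ we construct a family of online experts, one of which tracks $f(x_1),\dots,f(x_T)$ to root mean square error $O(2^{-j})$. An expert is a sum of $j$ layers. Layer $i$ has size $O(2^{-i})$ and corrects the residual left by the earlier layers. It needs a forecast of accuracy only about $2^{-i}$, so it can ignore the revisions of much finer Predictors. We clip the residual before covering it, so that a restart of layer $i$ costs only the fat-shattering dimension at scale $2^{-i}$, times $(j-i+1)^2$. The learner then aggregates the differences between experts of consecutive levels. Level $j$ has weight $2^{-j}$ in the regret, which absorbs the factors $(j-i+1)^2$.

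\subsection{Covers with Few Exceptions}

The next lemma is known in substance \citep{ABCH97,BKP97,RV06}. We prove the form that we need, in which the scale does not depend on $\delta$.

\begin{lemma}\label{lem:cover}
There is a universal $C_0\ge1$ such that the following holds. Let $\emptyset\neq G\subseteq[-2,2]^n$ have $\fat_{1/4}(G)\le d$ for an integer $d\ge1$, and let $\delta\in(0,1]$. There is $\calV\subseteq G$ with $\ln|\calV|\le C_0d\ln^2(e/\delta)$ such that every $g\in G$ is within $1/2$ of some $v\in\calV$ on all but at most $\delta n$ coordinates.
\end{lemma}

\begin{proof}
Call a subset of $G$ separated if any two of its members differ by more than $1/2$ on more than $\delta n$ coordinates. It suffices to bound the size $N\ge2$ of a finite separated set, because a largest separated set is then the required cover.

Sample $k=\lceil16\ln N/\delta\rceil\le18\ln N/\delta$ coordinates independently and uniformly. By the Chernoff bound, a given pair differs by more than $1/2$ on fewer than $\delta k/2$ of them with probability at most $e^{-\delta k/8}\le N^{-2}$. So for some sample we obtain a set $U_0\subseteq[-2,2]^k$ of $N$ vectors, any two of which differ by more than $1/2$ on at least $\delta k/2$ coordinates. Moreover $\fat_{1/4}(U_0)\le d$.

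Let $W$ consist of the $17$ multiples of $1/4$ in $[-2,2]$. For nonempty $U\subseteq U_0$, let $\mathrm{sh}(U)$ count the pairs $(S,w)$, with $S\subseteq[k]$ and $w\in W^S$, such that $U$ $\frac14$-shatters $S$ with witness $w$. The empty set is counted. With $\Lambda=\log_2(136/\delta)$, we claim that $\mathrm{sh}(U)\ge|U|^{1/\Lambda}$.

This is clear if $|U|=1$. Otherwise, for $\tau\in[k]$ and $w_0\in W$, put
\[
U_\pm=\{u\in U:\pm(u_\tau-w_0)\ge1/8\}.
\]
If $u_\tau-v_\tau>1/2$, then $u\in U_+$ and $v\in U_-$ for some $w_0$. So the sum of $|U_+||U_-|$ over the $17k$ choices of $(\tau,w_0)$ is at least $\binom{|U|}2\delta k/2\ge|U|^2\delta k/8$. For some choice, both $U_+$ and $U_-$ therefore have size at least $\delta|U|/136$. A pair $(S,w)$ shattered by both has $\tau\notin S$. Adding $\tau$ with witness $w_0$ gives a pair that is shattered by $U$ and by neither $U_+$ nor $U_-$, and this map is injective. By induction,
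\[
\mathrm{sh}(U)\ge\mathrm{sh}(U_+)+\mathrm{sh}(U_-)\ge2(\delta|U|/136)^{1/\Lambda}=|U|^{1/\Lambda}.
\]

If $k\le d$, then $\ln N\le d$ and we are done. Otherwise $\mathrm{sh}(U_0)\le\sum_{i\le d}\binom ki17^i\le(17ek/d)^d$, so $X=(\ln N)/d$ satisfies $X\le\Lambda\ln(306eX/\delta)$. Using $\ln X\le\ln(2\Lambda)+X/(2\Lambda)$, we get $X\le2\Lambda\ln(612e\Lambda/\delta)=O(\ln^2(e/\delta))$.
\end{proof}

\subsection{Layered Experts}

For $1\le i\le j$, define
\[
\beta_i=2^{-i-2},\qquad d_i=\max\{1,\min\{T,\fat_{\beta_i}(\calF)\}\},\qquad
N_{ij}=\left\lfloor\exp\big(9C_0d_i(j-i+1)^2\big)\right\rfloor,
\]
and write $\calP^{i}$ for the $\beta_i$-Predictor. For an interval $I\subseteq[T]$, examples $z\in\calX^I$ and a vector $a\in\R^I$, consider the clipped residuals
\[
g^f=\big(\clip_{2^{-i+1}}(f(z_\tau)-a_\tau)\big)_{\tau\in I},\qquad f\in\calF.
\]
Suppose that they $\beta_i$-shatter a set $S$ with witness $w$. Then the numbers $w_\tau\pm\beta_i/2$ lie in the clipping interval, so the shattering inequalities also hold before clipping. Thus $\calF$ shatters $(z_\tau)_{\tau\in S}$ with witness $a+w$, and $|S|\le d_i$.

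Apply Lemma~\ref{lem:cover} to $\{2^ig^f:f\in\calF\}$ with $\delta=8^{i-j}$, noting that $\ln(e/\delta)\le3(j-i+1)$. We obtain a list $\calV_{ij}(I,z,a)$ of $N_{ij}$ vectors in $[-2^{-i+1},2^{-i+1}]^I$, possibly with repetitions. For every $f\in\calF$, some $v$ in the list satisfies
\begin{equation}\label{eq:list}
|g^f_\tau-v_\tau|\le2^{-i-1}\quad\text{for all but at most $8^{i-j}|I|$ rounds }\tau\in I.
\end{equation}
Fix these lists once and for all.

Let $T'<2T$ be the least power of two with $T'\ge T$. For a power of two $k\le T'$, the \emph{$k$-blocks} are obtained by cutting $[T']$ into $k$ equal intervals and intersecting them with $[T]$. An \emph{expert of level $j\ge1$} is specified by
\begin{itemize}
\item a map $\phi:[j]\to[j]$, which assigns a Predictor to each layer;
\item powers of two $1\le k_1\le\dots\le k_j\le T'$; and
\item for each $i\in[j]$, a string of $2k_i$ symbols from $[N_{ij}]$.
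\end{itemize}
It runs Algorithm~\ref{alg:expert}, which does not use the labels.

\begin{algorithm}[!htb]
\caption{Expert of level $j$}\label{alg:expert}
\begin{algorithmic}[1]
\State $a^0\gets0\in\R^T$
\For{$t=1,\dots,T$}
\For{$i=1,\dots,j$}
\If{$t$ begins a $k_i$-block, or one of $\calP^{\phi(1)},\dots,\calP^{\phi(i)}$ revises in round $t$}
\State $I\gets$ the rounds $\tau\ge t$ of the current $k_i$-block \Comment{layer $i$ restarts}
\State $z\gets$ the current forecast of $\calP^{\phi(i)}$, restricted to $I$
\State Read the next symbol of the $i$-th string (use $1$ if none is left)
\State $v\gets$ the entry of $\calV_{ij}(I,z,a^{i-1}|_I)$ indexed by this symbol
\State $a^i|_I\gets a^{i-1}|_I+v$
\EndIf
\EndFor
\State Output $a^j_t$
\EndFor
\end{algorithmic}
\end{algorithm}

The block partitions are nested, so layer $i$ restarts whenever layer $i-1$ does. Hence $a^{i-1}|_I$ is defined when it is used, and it stays unchanged until layer $i$ next restarts.

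Let $\calE_j$ be the finite set of experts of level $j$. We use the same symbol $\xi$ for an expert and for its output in $\R^T$. The \emph{cost} of $\xi\in\calE_j$ is
\[
c(\xi)=(18C_0+2)\sum_{i=1}^jk_id_i(j-i+1)^2.
\]
Let $\calE_0$ contain only the zero sequence, with cost $0$. For the analysis, given a profile that is obeyed, put
\[
m_i=\min\{T,m(\beta_i)\},\qquad D_i=(1+m_i)d_i,\qquad\Gamma_j=\sum_{i=1}^jD_i(j-i+1)^2.
\]
All three sequences are nondecreasing.

\begin{lemma}\label{lem:experts}
For each $j\ge0$ we have $\sum_{\xi\in\calE_j}e^{-c(\xi)}\le1$. Moreover, there is a number $c_j$, which depends on the realized forecasts and satisfies $\E\,c_j=O(\Gamma_j)$, such that every $f\in\calF$ has an expert $\xi_j\in\calE_j$ with
\[
c(\xi_j)=c_j\qquad\text{and}\qquad\big\|\xi_j-(f(x_t))_{t\le T}\big\|_2\le17\cdot2^{-j}\sqrt T.
\]
\end{lemma}

\begin{proof}
The case $j=0$ is immediate, so let $j\ge1$. Fix $k_1,\dots,k_j$ and write $Q=\sum_ik_id_i(j-i+1)^2$. Then $Q\ge j^2$ and $Q\ge\sum_ik_i$. The number of experts with these $k_i$ is $j^j\prod_iN_{ij}^{2k_i}\le e^{(18C_0+1)Q}$. Summing over the $k_i$ gives
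\[
\sum_{\xi\in\calE_j}e^{-c(\xi)}\le\Big(\sum_{k\ge1}e^{-k}\Big)^j\le1.
\]

\emph{Choice of $\phi$ and $k_i$.} Call $\lfloor\log_2(1+m_i)\rfloor$ the grade of $i$. Let $\phi(i)\ge i$ be the largest index in $[j]$ with the same grade as $i$. Among $\calP^{\phi(1)},\dots,\calP^{\phi(i)}$ there is at most one Predictor of each grade, and none of higher grade than $i$. A Predictor of grade $l$ makes fewer than $2^{l+1}$ revisions in expectation. So the number $R_i\le T-1$ of rounds in which one of them revises has $\E R_i\le4(1+m_i)$.

Let $k_i$ be the least power of two that is at least $1+R_i$. Then $k_1\le\dots\le k_j\le T'$ and $\E k_i\le10(1+m_i)$. These choices determine the cost $c_j$, do not depend on $f$, and give $\E c_j=O(\Gamma_j)$.

\emph{Choice of the strings.} Fix $f$ and put $u_t=f(x_t)$. Layer $i$ restarts at most $k_i+R_i\le2k_i$ times, so its string never runs out. Choose the symbols in the order in which they are read, so that \eqref{eq:list} holds at every restart. Call round $t$ \emph{$i$-bad} if it is an exception in \eqref{eq:list} for the last restart of layer $i$ at or before $t$. The intervals $I$ used by layer $i$ have total length at most $2k_i\cdot T'/k_i\le4T$. Hence at most $4\cdot8^{i-j}T$ rounds are $i$-bad.

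\emph{The error.} Consider the values $a^0_t,\dots,a^j_t$ at the end of round $t$. We have $|u_t-a^0_t|\le1$. Suppose that $|u_t-a_t^{i-1}|\le2^{-i+1}$ and that $t$ is not $i$-bad. Let $z$ and $v$ come from the last restart of layer $i$. The Predictor $\calP^{\phi(i)}$ has not revised since then, so $|u_t-f(z_t)|\le\beta_{\phi(i)}\le\beta_i$. Clipping is $1$-Lipschitz and leaves $u_t-a^{i-1}_t$ unchanged. Therefore
\[
|u_t-a^i_t|=\big|\clip_{2^{-i+1}}(u_t-a_t^{i-1})-v_t\big|\le|u_t-f(z_t)|+|g^f_t-v_t|\le2^{-i}.
\]
By induction, the error in a round that is bad for no layer is at most $2^{-j}$. If $i$ is the first layer for which $t$ is bad, then $|u_t-a_t^{i-1}|\le2^{-i+1}$, and layers $i,\dots,j$ add at most $2^{-i+2}$ in absolute value. The error is then at most $6\cdot2^{-i}$. Altogether,
\[
\|\xi_j-u\|_2^2\le4^{-j}T+\sum_{i=1}^j4\cdot8^{i-j}T\cdot36\cdot4^{-i}
=4^{-j}T\Big(1+144\sum_{i=1}^j2^{i-j}\Big)\le289\cdot4^{-j}T.\qedhere
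\]
\end{proof}

\subsection{The Online Learner and the Upper Bound}

We need to compete with a sum of corrections, each at its own learning rate. The next lemma does this with a standard exponential potential, in the spirit of \citet{KvE15}. The range constraint is handled by modifying the gradient, as in the reductions of \citet{CO18}.

\begin{lemma}\label{lem:agg}
Let $\Omega$ be a finite set of corrections $w^\omega\in\R^T$, with rates $\eta_\omega>0$ and costs $c_\omega\ge0$, and let $o\in\R^T$ be a base sequence. Suppose that $o_t$ and all $w^\omega_t$ are known before $\widehat y_t$ is chosen. There is a deterministic learner such that, for all $S\subseteq\Omega$ and $u\in[0,1]^T$,
\[
\frac1{\Llos}\sum_{t=1}^T\big(\ell(\widehat y_t,y_t)-\ell(u_t,y_t)\big)
\le\sum_{\omega\in\Omega}\frac{e^{-c_\omega}}{\eta_\omega}
+\sum_{\omega\in S}\Big(\frac{c_\omega}{\eta_\omega}+\frac{\eta_\omega}2\|w^\omega\|_2^2\Big)
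+\Big\|u-o-\sum_{\omega\in S}w^\omega\Big\|_1.
\]
\end{lemma}

\begin{proof}
The learner produces numbers $g_t\in[-1,1]$, defined below, and maintains
\[
Z^\omega_t=\exp\Big(-c_\omega-\eta_\omega\sum_{\tau\le t}g_\tau w^\omega_\tau-\frac{\eta_\omega^2}2\sum_{\tau\le t}(w^\omega_\tau)^2\Big),
\qquad\Phi_t=\sum_{\omega\in\Omega}\frac{Z_t^\omega}{\eta_\omega}.
\]
In round $t$, regard $\Phi_t$ as a convex function $\Phi_t(g)$ of the unknown $g_t$. Put $\Delta_t=(\Phi_t(-1)-\Phi_t(1))/2$ and $\tilde y_t=o_t+\Delta_t$, and let $\widehat y_t$ be the projection of $\tilde y_t$ onto $[0,1]$. After seeing $y_t$, choose $g'_t\in[-1,1]$ such that $\Llos g'_t$ is a subgradient of $\ell(\cdot,y_t)$ at $\widehat y_t$. Set $g_t=g_t'$ if $g'_t(\widehat y_t-\tilde y_t)\le0$, and $g_t=0$ otherwise.

In the second case, either $\widehat y_t=1$ and $g'_t<0$, or $\widehat y_t=0$ and $g'_t>0$, so $g'_t(\widehat y_t-u_t)\le0$. In both cases, therefore,
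\begin{equation}\label{eq:lin}
\big(\ell(\widehat y_t,y_t)-\ell(u_t,y_t)\big)/\Llos\le g_t'(\widehat y_t-u_t)\le g_t(\Delta_t+o_t-u_t).
\end{equation}
By convexity, and since $\cosh x\le e^{x^2/2}$,
\[
g_t\Delta_t+\Phi_t(g_t)\le\tfrac12\big(\Phi_t(1)+\Phi_t(-1)\big)\le\Phi_{t-1}.
\]
Sum over $t$ and use $\Phi_T\ge\sum_{\omega\in S}(\ln Z_T^\omega)/\eta_\omega$ to get
\[
\sum_tg_t\Delta_t\le\Phi_0+\sum_{\omega\in S}\Big(\frac{c_\omega}{\eta_\omega}+\langle g,w^\omega\rangle+\frac{\eta_\omega}2\|w^\omega\|_2^2\Big).
\]
Together with \eqref{eq:lin} and $|g_t|\le1$, this proves the lemma.
\end{proof}

Let $J^*=\lceil\log_2T\rceil+1$. Algorithm~\ref{alg:chain} applies the lemma to differences of experts. Theorem~\ref{thm:upper} uses only $j_0=0$; other starting levels are needed for the square loss.

\begin{algorithm}[!htb]
\caption{$\mathrm{Chain}(j_0,o)$, for $0\le j_0\le J^*$ and $o\in\calE_{j_0}$}\label{alg:chain}
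\begin{algorithmic}[1]
\For{$j_0<j\le J^*$ and $\omega=(\xi,\xi')\in\calE_j\times\calE_{j-1}$}
\State Create a correction with $w^\omega=\xi-\xi'$, \ $c_\omega=c(\xi)+c(\xi')$, \ $\eta_\omega=2^j\sqrt{c_\omega/T}$
\EndFor
\State Run the learner of Lemma~\ref{lem:agg} with these corrections and base sequence $o$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:chain}
Let $f\in\calF$, and let $\xi_j$ and $c_j$ be as in Lemma~\ref{lem:experts}. For $j_0\le J\le J^*$, the loss of $\mathrm{Chain}(j_0,\xi_{j_0})$ exceeds that of $f$ by at most
\[
O(\Llos)\cdot\Big(2^{-j_0}\sqrt T+\sum_{j=j_0+1}^J2^{-j}\sqrt{T(c_j+c_{j-1})}+2^{-J}T\Big).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:agg} with $u_t=f(x_t)$ and $S=\{(\xi_j,\xi_{j-1}):j_0<j\le J\}$, and bound its three terms using Lemma~\ref{lem:experts}. Since $c_\omega\ge1$, the corrections of level $j$ contribute at most $2^{-j}\sqrt T$ to the first term. Since $\|\xi_j-\xi_{j-1}\|_2\le51\cdot2^{-j}\sqrt T$, the member of $S$ of level $j$ contributes at most $(1+51^2/2)2^{-j}\sqrt{T(c_j+c_{j-1})}$ to the second. The third term telescopes to $\|u-\xi_J\|_1\le17\cdot2^{-J}T$.
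\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\calA$ be $\mathrm{Chain}(0,0)$ with one extra correction: the sequence of predictions of $\calA'$, with cost $0$ and rate $1/\sqrt T$. This learner does not depend on the profile. The first term in Lemma~\ref{lem:agg} is now at most $2\sqrt T$. Taking $u$ to be the predictions of $\calA'$, and $S$ to be the extra correction alone, proves $(b)$.

The extra correction changes only the constant in Lemma~\ref{lem:chain}, whose bound does not depend on $f$. By Jensen's inequality, for every fixed $J\le J^*$,
\[
\E\,\Reg_\calA\le O(\Llos)\cdot\Big(\sqrt T+\sqrt T\sum_{j=1}^J2^{-j}\sqrt{\Gamma_j}+2^{-J}T\Big).
\]
Subadditivity of the square root gives
\[
\sum_{j=1}^J2^{-j}\sqrt{\Gamma_j}\le\sum_{i=1}^J\sqrt{D_i}\sum_{j\ge i}2^{-j}(j-i+1)=4\sum_{i=1}^J2^{-i}\sqrt{D_i}.
\]
Let $J$ be the largest index in $[J^*]$ with $D_J\le T$, or $0$ if there is none. Since $D_i\le(1+m(\beta_i))d(\beta_i)$, we have $\sqrt{D_i}\le h(\beta_i)$ for $i\le J$. If $J=J^*$, then $2^{-J}T\le1$. Otherwise $h(\beta_{J+1})=\sqrt T$, so $2^{-J}T=2\sqrt T\cdot2^{-J-1}h(\beta_{J+1})$. In either case,
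\[
\E\,\Reg_\calA\le O(\Llos\sqrt T)\cdot\Big(1+\sum_{i\ge1}2^{-i}h(\beta_i)\Big).
\]
Finally, $h$ is nonincreasing, so $2^{-i}h(\beta_i)\le8\int_{\beta_{i+1}}^{\beta_i}h$. Also $1\le\int_0^1h$. This proves $(a)$.
\end{proof}

\subsection{Lower Bounds on the Expected Regret}\label{sec:lower}

Random labels on blocks of rounds, as in \citet{BPS09}, force regret at one scale. To match the whole integral, we let every round belong to a block at every scale, so that one function profits from all scales together. The main work is to keep the fat-shattering dimension small.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $(d,m)$ be a profile with $d\ge2$, and let $T\ge1$ and $\Lhyp>0$. Fix an integer $j_0\ge0$ and $\rho\in(0,1]$. There are a finite metric space, an $\Lhyp$-Lipschitz class $\calF$, a deterministic forecasting algorithm $\calP$ and a set of streams, such that $\calF$, the lazy versions of $\calP$ and each of these streams obey $(d,m)$. Every learner, even one that knows $\calF$ and $\calP$, has on one of these streams
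\[
\E\,\Reg\ge\begin{cases}
\frac\rho{100}\Psi_T(2^{-j_0})&\text{under the $\ell_1$-loss},\\[2pt]
\frac\rho{100}\Psi_T(2^{-j_0})-\rho^24^{-j_0}T&\text{under the square loss}.
\end{cases}
\]
In particular, $j_0=0$ and $\rho=1$ give the lower bound $\Psi_T/100$ under the $\ell_1$-loss.
\end{theorem}

The proof bounds the number of rounds in which the stored forecast misses. So the theorem also holds for the mistake count of \citet{RXZ25}.

\begin{proof}
\emph{Blocks and cells.} Let $n>T/2$ be the largest power of two with $n\le T$, and let $J=j_0+\lceil\log_2T\rceil+1$. We choose nondecreasing powers of two $\kappa_j,\nu_j$, for $0\le j\le J$, with $\kappa_0=\nu_0=1$ and
\begin{equation}\label{eq:budget}
\kappa_j\le1+m(2^{-j}),\qquad2\nu_j\le d(2^{-j}),\qquad\kappa_j\nu_j\le n.
\end{equation}
For $j\ge1$, start from $(\kappa_{j-1},\nu_{j-1})$ and keep doubling one of the two numbers for as long as \eqref{eq:budget} permits. At the end, either the product is $n$ or each number exceeds half of its own limit. Hence
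\begin{equation}\label{eq:product}
\kappa_j\nu_j\ge h(2^{-j})^2/8\qquad(1\le j\le J).
\end{equation}
Cut $[n]$ into $\kappa_j$ equal intervals, and let $B_j(t)$ be the one containing $t$. These partitions are nested. The \emph{cell} of $t$ at level $j$ is $C_j(t)=\{\tau\in B_j(t):\tau\equiv t\pmod{\nu_j}\}$. There are $\kappa_j\nu_j$ cells of level $j$, all of the same size.

\emph{The examples.} The space $\calX$ consists of a dummy point $\bot$ and all pairs $x=(t,w)$, where $t\in[n]$ and $w$ is a string of $\min B_J(t)-1$ signs. Let $H_j(x)$ be the prefix of $w$ of length $\min B_j(t)-1$. Thus $H_0(x)$ is empty and $H_J(x)=w$. The string $H_j(x)$ determines $B_i(t)$ and $H_i(x)$ for all $i\le j$.

Two distinct examples with the same $t$ are at distance $2^{-j-2}$, where $j<J$ is the largest level at which their strings $H_j$ agree. All other distinct pairs are at distance $1$. This is an ultrametric.

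\emph{The class.} For $\sigma\in\{\pm1\}^n$ and $x=(t,w)$, define the digit $\theta_j(\sigma,x)\in\{0,1\}$ to be $1$ exactly when
\[
j>j_0,\qquad H_j(x)\text{ is a prefix of }\sigma,\qquad\text{and}\qquad\sum_{\tau\in C_j(t)}\sigma_\tau>0.
\]
With $\lambda_j=\rho2^{-j-2}$, let $\calF$ consist of the functions
\[
f_\sigma(x)=\frac12+\sum_{j=1}^J\lambda_j\theta_j(\sigma,x),\qquad f_\sigma(\bot)=\frac12.
\]
Two examples with the same $t$ and the same $H_j$ have the same first $j$ digits. As $\sum_{i=j+1}^J\lambda_i<\lambda_j\le2^{-j-2}$, the class is $1$-Lipschitz.

\emph{The streams and the Predictor.} The stream of $\sigma$ has $x_t(\sigma)=(t,\sigma_{1:\min B_J(t)-1})$ and $y_t=(1+\sigma_t)/2$ for $t\le n$. For $t>n$ it has $x_t(\sigma)=\bot$ and $y_t=1/2$. On seeing $(t,w)$, the algorithm $\calP$ pads $w$ with $+1$'s to a string $\widehat\sigma$ of length $n$ and forecasts $x_{1:T}(\widehat\sigma)$. These forecasts are exact after round $n$, so $\calP$ is not queried there.

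To check the profile, fix $\beta\in(0,1]$ and let $j=\min\{J,\lfloor\log_2(1/\beta)\rfloor\}$. Then $\beta\le2^{-j}$, so \eqref{eq:budget} gives $\kappa_j-1\le m(\beta)$ and $2\nu_j\le d(\beta)$. Also, either $j=J$ or $\beta>2^{-j-1}$.

\emph{The number of mistakes.} A forecast made in round $t\le n$ has the correct $H_j$ for every round of $B_j(t)$. Its error on these rounds is at most $2^{-j-2}$, and is zero if $j=J$; in both cases it is less than $\beta$. So the $\beta$-lazy version queries $\calP$ at most once in each block of level $j$. Apart from the query in round $1$, it makes at most $\kappa_j-1\le m(\beta)$ queries.

\emph{The fat-shattering dimension.} Suppose that more than $2\nu_j$ points are $\beta$-shattered. None of them is $\bot$, and three of them, $x^1,x^2,x^3$, have times $t_1,t_2,t_3$ that are congruent modulo $\nu_j$. For $k\in[3]$, let $f_{\sigma^k}$ be below the witness at $x^k$ and above it at the other two points. Write $F_\sigma=\sum_{l\le j}\lambda_l\theta_l(\sigma,\cdot)$. The digits after the $j$-th contribute a number in $[0,\beta)$ to $f_\sigma$, so
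\begin{equation}\label{eq:shatter}
F_{\sigma^{k'}}(x^k)>F_{\sigma^k}(x^k)\qquad\text{whenever }k'\ne k.
\end{equation}

Let $i\le j$ be the largest level with $H_i(x^1)=H_i(x^2)=H_i(x^3)$. The three points have the same strings $H_l$ and the same cells at all levels $l\le i$. So the \emph{head} $\sum_{l\le i}\lambda_l\theta_l(\sigma,x^k)$ does not depend on $k$. It is an integer multiple of $\lambda_i$, and the remaining \emph{tail} of $F_\sigma(x^k)$ lies in $[0,\lambda_i)$. By \eqref{eq:shatter}, the head of $\sigma^{k'}$ is at least that of $\sigma^k$ for all $k'\neq k$. Thus the three heads are equal, and \eqref{eq:shatter} shows that the tail of $F_{\sigma^{k'}}(x^k)$ is positive for $k'\ne k$. It follows that $i<j$ and that
\begin{equation}\label{eq:prefix}
H_{i+1}(x^k)\text{ is a prefix of }\sigma^{k'}\qquad\text{whenever }k'\ne k.
\end{equation}

By the choice of $i$, we may number the points so that $H_{i+1}(x^1)\ne H_{i+1}(x^2)$, and the first string is no longer than the second. Both are prefixes of $\sigma^3$, so the first is strictly shorter. Hence $B_{i+1}(t_1)$ ends before $B_{i+1}(t_2)$ begins. By \eqref{eq:prefix}, both $\sigma^1$ and $\sigma^3$ extend $H_{i+1}(x^2)$, so they agree up to the end of $B_{i+1}(t_1)$. The tail at $x^1$ depends only on these coordinates. Therefore $F_{\sigma^1}(x^1)=F_{\sigma^3}(x^1)$, contradicting \eqref{eq:shatter}. We conclude that $\fat_\beta(\calF)\le2\nu_j\le d(\beta)$.

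\emph{The regret.} Draw $\sigma$ uniformly and compare the learner with $f_\sigma$, which has zero loss after round $n$. For $t\le n$ and $u\in[0,1]$,
\[
|u-y_t|=\tfrac12-\sigma_t(u-\tfrac12),\qquad(u-y_t)^2=\tfrac14-\sigma_t(u-\tfrac12)+(u-\tfrac12)^2.
\]
Everything that the learner sees before choosing $\widehat y_t$ is a function of $\sigma_{1:t-1}$, so $\E\,\sigma_t(\widehat y_t-\frac12)=0$. Also $|f_\sigma-\frac12|\le\rho2^{-j_0}$. The expected regret is therefore at least $Y$ under the $\ell_1$-loss, and at least $Y-\rho^24^{-j_0}T$ under the square loss, where
\[
Y=\E\sum_{t\le n}\sigma_t\big(f_\sigma(x_t(\sigma))-\tfrac12\big)
=\sum_{j=j_0+1}^J\lambda_j\sum_{\text{cells $K$ of level $j$}}\E\max\Big\{0,\sum_{\tau\in K}\sigma_\tau\Big\}.
\]
Khintchine's inequality with the sharp constant \citep{Sza76} states that a sum of $k$ independent uniform signs has expected absolute value at least $\sqrt{k/2}$. With \eqref{eq:product} and the monotonicity of $h$, it gives
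\[
Y\ge\sum_{j=j_0+1}^J\lambda_j\sqrt{\frac{n\kappa_j\nu_j}8}
\ge\frac{\rho\sqrt T}{46}\sum_{j=j_0+1}^J2^{-j}h(2^{-j})
\ge\frac\rho{46}\big(\Psi_T(2^{-j_0})-\Psi_T(2^{-J})\big).
\]
Finally, $\Psi_T(2^{-J})\le2^{-J}T\le2^{-j_0-1}\le\Psi_T(2^{-j_0})/2$. So $Y\ge\rho\Psi_T(2^{-j_0})/100$, and some fixed $\sigma$ gives at least the average regret.
\end{proof}

\section{Explicit Bounds on the Minimax Expected Regret}

We now evaluate the integral for polynomial profiles. Suppose that
\begin{equation}\label{eq:poly}
\fat_\beta(\calF)\le V\beta^{-r}\quad(0<\beta\le1),\qquad M(\eps)\le T^p/\eps^q\quad(0<\eps\le1/\Lhyp),
\end{equation}
where $V\ge2$, $\Lhyp\ge1$ and $p,q,r\ge0$. Put $s=q+r$ and $A=V\Lhyp^qT^p$, and assume $s>0$ and $A\le T$. (If $A>T$, then $\Psi_T=T$ and the regret can be linear.) In this section, implicit constants may depend on $q$ and $r$.

The profile $d(\beta)=V\beta^{-r}$, $m(\beta)=T^p\Lhyp^q\beta^{-q}$ satisfies $A\beta^{-s}\le(1+m(\beta))d(\beta)\le2A\beta^{-s}$. With $\alpha=(A/T)^{1/s}$, we get for $\alpha\le\gamma\le1$ that
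\begin{equation}\label{eq:integral}
\Psi_T(\gamma)\asymp\alpha T+\sqrt{AT}\int_\alpha^\gamma\beta^{-s/2}\,\mathrm{d}\beta\asymp
\begin{cases}
\sqrt{AT}\,\gamma^{1-s/2},&s<2,\\
\sqrt{AT}\,\ln(e\gamma/\alpha),&s=2,\\
\alpha T,&s>2.
\end{cases}
\end{equation}

\paragraph{Convex Lipschitz losses.}
We first take $\gamma=1$.

\begin{corollary}[$\eps$-ball metric]\label{cor:poly}
Under \eqref{eq:poly}, the learner of Theorem~\ref{thm:upper} has expected regret $O(\Llos R_T)$, where
\[
R_T=\begin{cases}
\sqrt{AT},&q+r<2,\\
\sqrt{AT}\,\ln(eT/A),&q+r=2,\\
T(A/T)^{1/(q+r)},&q+r>2.
\end{cases}
\]
Under the $\ell_1$-loss, there are instances satisfying \eqref{eq:poly} on which every learner has expected regret $\Omega(R_T)$.
\end{corollary}

\begin{proof}
Combine \eqref{eq:integral} with Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

For comparison, the worst-case transductive regret for such classes is $n^{1-1/\max\{2,r\}}$ up to logarithms. Inserting it into \eqref{eq:old} and optimizing over $\eps$ gives $T^{1-(1-p)/(q+\max\{2,r\})}$.

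Lipschitz functions on $[0,1]$ with total variation $O(1)$ have $r=1$. For them, Corollary~4.13 of \citet{RXZ25} gives regret $\tilde O\big(\Llos T(\Lhyp^qT^{p-1})^{1/(q+2)}\big)$. Corollary~\ref{cor:poly} replaces the exponent $1/(q+2)$ by $1/\max\{2,q+1\}$, with a logarithm only at $q=1$.

\paragraph{Slowly moving examples.}
The $q$-variation of the examples is $W_q=\max\sum_i\dist(x_{t_i},x_{t_{i-1}})^q$, where the maximum is over increasing sequences of rounds. Thus $W_1$ is the path length.

\begin{corollary}[No external Predictor]\label{cor:variation}
Suppose that $\fat_\beta(\calF)\le V$ for all $\beta$, where $V\ge1$. There is a deterministic online learner that receives no predictions and has, on every stream and for every $0<q<2$, regret
\[
O\Big(\Llos\sqrt{VT(1+\Lhyp^qW_q)}\Big).
\]
\end{corollary}

\begin{proof}
Forecast that all future examples equal the current one. The examples at consecutive queries of the $\eps$-lazy version are at distance at least $\eps$, so $M(\eps)\le W_q/\eps^q$. Apply Theorem~\ref{thm:upper}, with any deterministic $\calA'$, and note that $\int_0^1\beta^{-q/2}\,\mathrm{d}\beta<\infty$.
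\end{proof}

\paragraph{The square loss.}
Curvature lowers the cost of the coarse scales.

\begin{theorem}[Square loss]\label{thm:square}
Let $\ell(\widehat y,y)=(\widehat y-y)^2$, and put
\[
R_T^{\mathbf{sq}}=\begin{cases}T(A/T)^{2/(2+q+r)},&q+r<2,\\ R_T,&q+r\ge2.\end{cases}
\]
Under \eqref{eq:poly}, a learner that does not know $p$ or $q$ has expected regret $O(R_T^{\mathbf{sq}})$. There are instances satisfying \eqref{eq:poly} on which every learner has expected regret $\Omega(R_T^{\mathbf{sq}})$.
\end{theorem}

\begin{proof}
Let $\gamma=(A/T)^{1/(2+s)}$. Then $\alpha\le\gamma\le1$ and $A\gamma^{-s}=\gamma^2T\ge1$.

\emph{Upper bound.} On $[0,1]$ the square loss is $2$-Lipschitz and $\frac12$-exp-concave. Consequently, given finitely many learners with prior weights $\pi_k$ of sum at most $1$, their exponentially weighted average loses at most $2\ln(1/\pi_k)$ more than learner $k$, for every $k$ \citep[Section~3.3]{CL06}. Apply this to all the learners $\mathrm{Chain}(j_0,o)$, with weights $2^{-j_0-1}e^{-c(o)}$. These sum to at most $1$ by Lemma~\ref{lem:experts}.

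If $s\ge2$, compare with $\mathrm{Chain}(0,0)$, whose expected regret is $O(\Psi_T)=O(R_T)$ by the proof of Theorem~\ref{thm:upper}.

If $s<2$, let $j_0\ge1$ be least with $2^{-j_0}\le\gamma$. Then $2^{-j_0}\ge\gamma/2$, and $j_0\le J^*$ because $\gamma\ge T^{-1/2}$. Since $s>0$ and $D_i=O(A2^{is})$, we have $\Gamma_j=O(A2^{js})$. For each $f$, compare with $\mathrm{Chain}(j_0,\xi_{j_0})$. The averaging costs $O(c_{j_0}+j_0)$, which does not depend on $f$. By Lemma~\ref{lem:chain} with $J=J^*$, the expected regret is
\[
O\Big(A2^{j_0s}+\gamma\sqrt T+\sqrt{AT}\sum_{j>j_0}2^{-j(1-s/2)}+1\Big)
=O\big(A\gamma^{-s}+\sqrt{AT}\,\gamma^{1-s/2}\big)=O(\gamma^2T).
\]

\emph{Lower bound.} Apply Theorem~\ref{thm:lower} with $\rho=1/800$ and the integer $j_0\ge0$ for which $\gamma\le2^{-j_0}<2\gamma$. We have
\[
\Psi_T(\gamma)\ge\sqrt T\,\gamma\,h(\gamma)\ge\gamma^2T\ge4^{-j_0}T/4.
\]
So the regret is at least $(\rho/100-4\rho^2)\Psi_T(\gamma)=\rho\Psi_T(\gamma)/200$. By \eqref{eq:integral}, this has order $R_T^{\mathbf{sq}}$ in all three regimes; for $s=2$, note that $\gamma/\alpha=(T/A)^{1/4}$.
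\end{proof}

\section{Conclusions}

We determined the optimal regret of online regression with predictions, up to universal constants, in terms of the fat-shattering dimensions of the class and the mistakes of the Predictor at each accuracy. The optimal learner uses all accuracies together, and its guarantee is polynomially smaller than the earlier one based on the best single accuracy.

Two questions remain. The first is to characterize the regret for each individual class and metric space. The second is to attain our rates efficiently, for instance with a regression oracle, since our learner enumerates exponentially many experts.

\end{document}
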